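# On the Predictability of Unicity in Large Populations

Claude

*Autonomous unpublished manuscript*

## Abstract

A few installed apps often single out a smartphone user, but this *unicity* is measured on samples far smaller than the population of interest. For arbitrary data, a sample of $n$ users supports predictions only up to about $n\log n$ users. We show that long records of hard-to-guess items allow polynomially longer extrapolation. Suppose that the adversary knows $K$ apps, that records contain about $d$ apps, and that no set of $t$ apps is shared by more than a fraction $\theta^t$ of the users. We assume no model for the correlations between apps or for their popularity. For fixed $K$, polynomially small $\theta$ and $\log N\ll d\le N^{o(1)}$, we prove that $N^{1+o(1)}\theta^{K-1}$ users are necessary and sufficient to predict unicity among $N$ users. Shorter records lead to a sequence of phase transitions. The optimal sample size is $N^{1+o(1)}\theta^{K-j}$ when $d^{j-1}\ll\log N\ll d^j$ and $j<K$, and the polynomial gain disappears when $d^{K-1}\ll\log N$. The main tool is a higher-order finite de Finetti theorem.

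**Categories and Subject Descriptors:** K.4 [Public Policy Issues]: Privacy

## 1. Introduction

A handful of everyday actions is often enough to tell one person from everybody else in a dataset. This has been observed for visited places [7], purchases [8] and smartphone apps [1, 17]. Such measurements depend on the size of the dataset, because a combination that is unique among thousands of people may be common among millions.

Achara, Acs and Castelluccia [1] met this problem when they measured the unicity of sets of $K$ apps among 54,893 users and asked what it would be among all Android users. They considered estimating the probability of each combination, but judged their sample too small to capture the correlations between apps. They fitted a curve instead. On mobility data, the same fit trained on 50,000 users was wrong by as much as 0.6. They left open how many users a reliable prediction needs.

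Existing theory is pessimistic. For arbitrary discrete data, $n$ observations can be extrapolated to about $n\log n$ and no further [13, 18, 20]. The same limit applies to disclosure risk [5], and set-valued observations do not help in the worst case [9]. Longer extrapolations rely on a power law [9, 11] or a generative model [10, 15, 16]. Results on learning correlated distributions, such as [19], typically bound the number of latent classes.

These lower bounds overlook a feature of the unicity problem: the $K$ known apps are a small random part of a longer record. We show that, if records are hard to guess, the frequencies of their $K$-subsets cannot vary freely. A sample then reveals the frequencies of combinations that it does not contain.

**Contributions:** We prove the following.

- We determine the sample size needed to predict unicity among $N$ users, up to a factor $N^{o(1)}$ (Theorem 5). For long records it is $N\theta^{K-1}$. It grows by a factor $1/\theta$ each time the record length falls below one of
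$$\log N,\quad(\log N)^{1/2},\quad\dots,\quad(\log N)^{1/(K-1)}.$$
For long records and $\theta$ near $N^{-1/K}$, a sample of $n$ users therefore supports predictions for almost $n^K$ users.
- We prove a finite de Finetti theorem of order $j$ (Theorem 1). For records of length $d\gg(\log N)^{1/j}$, the law of $K$ random apps is close to a mixture of diffuse laws with only $j$-wise interactions. The classical entropy argument [3, 4] gives $j=1$ and needs $d\gg\log N$.
- We give a predictor that attains the optimal exponents. It estimates the unicity measures of both [1] and [7], the relative abundance distribution, and the risk of individual combinations. For records of equal length, it also gives an upper bound on the adversary's success that remains valid when our assumption fails.

All proofs are in the appendices. Logarithms are natural, $a\ll b$ means $a/b\to0$, and $(a)_K=a(a-1)\cdots(a-K+1)$.

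## 2. Unicity as a prediction target

Let $\mathbb A$ be a known catalog of at most $N$ apps, and let $K\ge2$. A *population* is a probability law $P$ on subsets $X\subseteq\mathbb A$, called records. We write $p(T)=\Pr[T\subseteq X]$. Record lengths lie in $[d,d_+]$, where $d\ge K$, and we set
$$\omega=(d_+)_K/(d)_K .$$
The dataset $D=(D_1,\dots,D_N)$ consists of $N$ independent records. The analyst sees $n$ independent records, which may or may not belong to $D$. Following [1], a set of $K$ apps is called a $K$-apps.

**Definition 1 (Unicity).** Let $F_i$ be the number of $K$-apps contained in exactly $i\ge1$ records of $D$, and let $F=\sum_iF_i$. Define
$$H_i=\frac{F_i}{F},\qquad \kappa=\frac{F}{\sum_u\binom{|D_u|}{K}}.$$
Let $U$ be the probability, given $D$, that $K$ random apps of a random user occur together in no other record.

Here $H_1$ is the unicity of [1], $(H_i)$ is the relative abundance distribution, and $U$ is the unicity of [7]. For records of equal length, $\kappa$ is the success probability of an adversary who picks one of the matching records at random.

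**Definition 2 (Accuracy).** A predictor is *$\varepsilon$-accurate* on $P$ if, with probability at least $1-\varepsilon$,
$$|\hat U-U|\le\varepsilon\qquad\text{and}\qquad|\hat H_i-H_i|\le\varepsilon/\kappa\quad\text{for all }i.$$

The factor $1/\kappa$ reflects the denominator of $H_i$. Our lower bounds use populations with $\kappa>0.19$, so it plays no role in them.

**Definition 3 (Spread).** A population is *$\theta$-spread* if $p(T)\le\theta^{|T|}$ for all $T$. It is *weakly $\theta$-spread* if $p(T)\le N\theta^{|T|}$ for all $T$.

Spread is a standard notion in combinatorics [2]. It holds if users have arbitrarily many hidden types and, given the type, install apps independently with probabilities at most $\theta$. It also holds for any population in which each installed app is logged independently with probability at most $\theta$. The definition itself requires no independence.

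All our upper bounds need only weak spread. This permits a few universally popular apps, and it survives conditioning a spread population on a likely range of lengths. When $N\theta^K\ge1$, its inequality is vacuous for sets of $K$ or fewer apps.

We write $n^*$ for the least sample size at which one predictor is $\varepsilon$-accurate on every $\theta$-spread population with lengths in $[d,d_+]$.

## 3. Predicting unicity from a sample

From each sampled record $X$ we take one *probe*. With probability $(|X|)_K/(d_+)_K$, the probe is a uniformly random ordered $K$-tuple of distinct apps of $X$. Otherwise it is blank.

For $x\in\mathbb A^K$, let $p(x)=p(\{x_1,\dots,x_K\})$ if the entries are distinct, and $p(x)=0$ otherwise. Put
$$q(x)=\frac{p(x)}{(d_+)_K},\qquad \tau=\frac1{N(d_+)_K},\qquad\lambda(x)=\frac{q(x)}\tau=Np(x).$$
Thus $q(x)$ is the probability that a probe equals $x$, and $\lambda(x)$ is the expected support of $x$ in $D$. We aim to estimate $\lambda(x)$ to within a small fraction of $1+\lambda(x)$.

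### 3.1 Single $K$-apps vs. groups of $K$-apps

When $n\ll N$, a tuple with $\lambda(x)\approx1$ is almost never sampled. We must therefore pool evidence over groups of tuples that are large but have short descriptions.

**Definition 4 (Cells).** A *$(j,m)$-cell* is a set
$$C=\{x\in A_1\times\dots\times A_K:\ x_J\in E_J\text{ for all }J\subseteq[K]\text{ with }|J|=j\},$$
where $A_i\subseteq\mathbb A$, $|A_i|\le m$ and $E_J\subseteq\prod_{i\in J}A_i$. Let $\mathcal C$ be the family of these cells, including the empty one. For $\Gamma\ge1$, let $\mathcal F(j,m,\Gamma)$ be the convex hull of the functions $\Gamma m^{-K}\mathbf 1_C$ with $C\in\mathcal C$.

A cell can contain $m^K$ tuples, whereas
$$\log|\mathcal C|\le Km\log(N+1)+\binom Kjm^j.\tag{1}$$
The ratio $m^{K-j}$ is the source of our gain. The next theorem shows that cells describe every spread population, with $m$ close to $d/\theta$. Distances are in the $\ell_1$ norm.

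**Theorem 1 (De Finetti theorem of order $j$).** *Let $P$ be weakly $\theta$-spread and $\omega\le N$. Let $r,s,m$ be positive integers and $c>1$, with $c^s\ge N^{r+3}$ and $d>r+c\theta m$. Put*
$$\beta=\frac{s+1}{d-r-c\theta m}.$$

*(a) If $r+K\le d$, then*
$$\operatorname{dist}\big(q,\mathcal F(1,m,1)\big)\le K\beta+K\sqrt{\frac{\log N}r}.$$

*(b) Let $1\le j<K$, let $\pi\ge K$ be a prime with $r+K\pi\le d$, let $\Delta\le\pi^j$ be a positive integer, and let $\zeta>0$. Then*
$$\operatorname{dist}\big(q,\mathcal F(j,m,e^{2\zeta K\Delta})\big)\le K\beta+\frac\zeta2+\frac{K^2\pi\log N}{2r\zeta\Delta}.$$

Part (a) combines the conditioning argument of [3, 4] with a truncation, which spread makes possible.

Part (b) handles records that are too short for conditioning to produce independence. A record has entropy at most $d\log N$, but it contains on the order of $d^{j+1}$ subsets of size $K$ that pairwise share at most $j$ apps. If $d^j\gg\log N$, these subsets cannot all impose new constraints on the record. One of them must be nearly explained by the others, and each of those touches at most $j$ of its apps. Both the set system and the step of fixing all other coordinates come from Nisan and Wigderson [12].

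### 3.2 Learning the expected supports

Algorithm 1 runs exponential weights [6] over the cells. The term $\tau$ in its denominators makes it disregard differences that are too small to matter among $N$ users. Put
$$\rho=\Gamma\left(1+\frac{N(d_+)_K}{m^K}\right).\tag{2}$$

> **Algorithm 1: Estimating expected supports**
>
> **Input:** probes $x^1,\dots,x^n$ and parameters $j,m,\Gamma$.
>
> 1. Let $v_1$ be uniform on $\mathcal C$, and let $\alpha=\sqrt{\log|\mathcal C|/(2\Gamma\rho n)}$.
> 2. For $t=1,\dots,n$:
>    - Set $f_t=\Gamma m^{-K}\sum_Cv_t(C)\mathbf 1_C$.
>    - For every cell, compute the following, taking the first fraction to be zero if the probe is blank:
> $$g_t(C)=\frac{\Gamma}{m^{K}}\left[\frac{\mathbf 1\{x^t\in C\}}{f_t(x^t)+\tau}-\sum_{x\in C}\frac{f_t(x)}{f_t(x)+\tau}\right].$$
>    - Set $v_{t+1}(C)\propto v_t(C)e^{\alpha g_t(C)}$.
> 3. Return $\hat\lambda=f_t/\tau$ for a uniformly random $t\in[n]$.

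We turn $\hat\lambda$ into predictions using $n'$ further users. Let
$$\phi_i(a)=\frac{e^{-a}a^{i-1}}{i!}\quad(i\ge1),\qquad\phi_0(a)=\sum_{i\ge1}\phi_i(a)=\frac{1-e^{-a}}a.$$
Let $\hat G_i$ be the average of $\phi_i(\hat\lambda(x))$ over the new probes, with blanks contributing zero. Set $\hat H_i=\hat G_i/\hat G_0$, where $0/0=0$. Let $\hat U$ be the average of $e^{-\hat\lambda(y)}$, where $y$ is a uniformly random $K$-tuple of distinct apps from each new record.

We measure the error of $\hat\lambda$ by
$$\mathcal E(\hat\lambda)=\tau\sum_x\frac{(\hat\lambda(x)-\lambda(x))^2}{1+\hat\lambda(x)+\lambda(x)}.$$

**Theorem 2 (Accuracy of Algorithm 1).** *Let $0<\varepsilon\le1/3$ and $\eta=c_0(\varepsilon/\omega)^9$, where $c_0$ is a sufficiently small absolute constant. Suppose that $N,n'\ge1/\eta$, that $\operatorname{dist}(q,\mathcal F(j,m,\Gamma))\le\eta$, and that*
$$n\ge 8\Gamma\rho\,\eta^{-2}\log|\mathcal C|.\tag{3}$$
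*Then $\mathbb E\,\mathcal E(\hat\lambda)\le10\eta$, and the predictor is $\varepsilon$-accurate.*

The proof also gives $\sum_xq(x)\,|e^{-\hat\lambda(x)}-e^{-\lambda(x)}|\le6\sqrt{\mathcal E(\hat\lambda)}$. Hence, for a typical individual $K$-apps, we learn the probability that nobody else in $D$ has it.

**A bound without spread.** An analyst may not wish to rely on Definition 3. For records of equal length, define
$$\hat\kappa^+=\hat G_1+\tau\sum_x\Big[1-(1+\hat\lambda(x))e^{-\hat\lambda(x)}\Big].$$

**Proposition 1.** *If $d=d_+$, then for every population and every fixed $\hat\lambda\ge0$,*
$$-2N^{-1/3}\le\mathbb E\hat\kappa^+-\mathbb E\kappa\le6\,\mathcal E(\hat\lambda)+2N^{-1/3}.$$
*Moreover, $\operatorname{Var}\hat\kappa^+\le1/n'$ and $\operatorname{Var}\kappa\le2/N$.*

Up to vanishing errors, $\hat\kappa^+$ therefore never understates the risk, and it is accurate whenever Theorem 2 applies.

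### 3.3 Computing the number of users

Choosing the parameters in Theorem 1 gives two bounds. The first is non-asymptotic and allows $K$ to grow.

**Theorem 3 (Sufficient sample size).** *Let $0<\varepsilon\le1/3$. In each case below there is a predictor that is $\varepsilon$-accurate on all weakly $\theta$-spread populations.*

*(a) For an absolute constant $c_1$, if $N\theta^K\ge1$ and $d\ge(\omega/\varepsilon)^{c_1}K^5\log^2N$, it uses at most*
$$(\omega/\varepsilon)^{c_1}\,Kd\log N\cdot N\theta^{K-1}\quad\text{users}.$$

*(b) Fix $K$, $\varepsilon$, $0<\gamma<1/K$ and $1\le j<K$. Let $\theta=N^{-\gamma}$, $d=N^{o(1)}$ and $d_+=O(d)$. If $d^j\gg\log N$, it uses at most $N^{1-(K-j)\gamma+o(1)}$ users.*

## 4. Limits of prediction

Both the exponent and the length threshold in Theorem 3(b) are optimal.

**Theorem 4 (Necessary sample size).** *Fix $K$, $0<\gamma<1/K$, $1\le j\le K$ and $\delta_0>0$. Let $\theta=N^{-\gamma}$, $K\le d=N^{o(1)}$ and $d^{j-1}\ll\log N$. Consider any estimator of $U$ that uses at most $N^{1-(K-j)\gamma-\delta_0}$ users. There is a $\theta$-spread population, with all records of length $d$, on which the error exceeds $0.45$ and $\kappa>0.19$ with probability at least $1/2-o(1)$. The same holds for $H_1$.*

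The construction gives a random weight to each set of $j$ apps, and weights a record by the product over its $j$-subsets. Each app of a record takes part in at most $d^{j-1}$ factors. When $d^{j-1}\ll\log N$, these factors change its predictability only by $N^{o(1)}$, so the population remains spread. They can nevertheless move unicity from almost 1 to almost 0. We hide them from the sample by moment matching, the method used for support size in [14, 18, 20].

## 5. Optimal sample size for large populations

The two sides together give our main result.

**Theorem 5 (Optimal sample size).** *Fix $0<\varepsilon\le1/3$.*

*(a) Fix $K\ge2$ and $0<\gamma<1/K$. Let $\theta=N^{-\gamma}$, $K\le d=N^{o(1)}$ and $d_+=O(d)$. Then*
$$n^*=\begin{cases}N^{1-(K-j)\gamma+o(1)}&\text{if }d^{j-1}\ll\log N\ll d^j,\quad1\le j<K,\\[2pt] N^{1-o(1)}&\text{if }d^{K-1}\ll\log N.\end{cases}$$

*(b) Fix $0<\theta<1$ and $a>0$ with $a\log(1/\theta)<1$. Let $K=\lfloor a\log N\rfloor$ and $d=d_+=\lceil\log^8N\rceil$. Then*
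$$n^*=N^{1-a\log(1/\theta)+o(1)},$$
*and Algorithm 1 attains this with quasi-polynomially many arithmetic operations.*

Table 1 illustrates part (a). Part (b) shows that $\theta$ need not be small. Any constant $\theta<1$ gives a polynomial gain when the adversary knows logarithmically many apps.

| Record length | Users needed, up to $N^{o(1)}$ |
|---|---|
| $d\ll(\log N)^{1/3}$ | $N$ |
| $(\log N)^{1/3}\ll d\ll(\log N)^{1/2}$ | $N^{4/5}$ |
| $(\log N)^{1/2}\ll d\ll\log N$ | $N^{3/5}$ |
| $\log N\ll d\le N^{o(1)}$ | $N^{2/5}$ |

*Table 1: Optimal sample size for $K=4$ and $\theta=N^{-1/5}$.*

## 6. Conclusion

Unknown correlations between apps do not prevent the prediction of unicity in a polynomially larger population. It is enough that records are spread and sufficiently long. Neither condition can be dropped: Theorem 5 returns to $N^{1-o(1)}$ for short records, and also as $\gamma\to0$.

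These results identify exponents. Their constants are too large to validate an extrapolation from the particular dataset of [1], and Algorithm 1 takes exponential time when $\theta$ is polynomially small. It remains open whether an efficient predictor attains the same exponents, and what the exponent is inside the windows $d^j=\Theta(\log N)$.

## Appendix A. Proof of Theorem 1

**An exchangeable sequence.** Draw $X$ from the law $P^*(X)\propto P(X)(|X|)_K$, which satisfies $P^*\le\omega P$. Draw $\xi_1,\dots,\xi_d$ from $X$ uniformly without replacement. This sequence is exchangeable, and any $K$ of its coordinates have law $\bar q=q/\|q\|_1$. The set $\mathcal F$ is convex and contains zero, and $\|q\|_1\le1$. It therefore suffices to approximate $\bar q$.

For $0\le k<r$, let $T=(\xi_1,\dots,\xi_k)$. Given $T$, the remaining coordinates are exchangeable. Let $P_T^\ell$ be the conditional law of $\ell$ of them, and let $\mu_T=P_T^1$. Define the set of *heavy* apps and its mass by
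$$B_T=\{a:\mu_T(a)>1/m\},\qquad b_T=\mu_T(B_T).$$

**Lemma 1.** *For every $k<r$, we have $\mathbb E\,b_T\le\beta$.*

*Proof.* For a fixed nonempty $B\subseteq\mathbb A$, weak spread and $\omega\le N$ give
$$\mathbb E\binom{|X\cap B|}s\le\binom{|B|}sN^2\theta^s\le\frac{N^2(\theta|B|)^s}{s!}.$$
Since $\binom vs\ge(v-s)^s/s!$ for $v\ge s$, Markov's inequality yields
$$\Pr\big[|X\cap B|>s+c\theta|B|\big]\le N^2c^{-s}.$$
This also holds for empty $B$. There are at most $N^r$ possible sets $B_T$. Outside an event of probability $1/N$, all of them therefore satisfy $|X\cap B_T|\le s+c\theta|B_T|$. Using $|X|\le N$ and $|B_T|\le mb_T$, we obtain
$$(d-r)\,\mathbb E b_T\le\mathbb E\,\#\{i>k:\xi_i\in B_T\}\le s+c\theta m\,\mathbb Eb_T+1.$$
Rearranging proves the lemma. ∎

The next lemma is the argument of [3, 4].

**Lemma 2.** *If $r+\ell\le d$, then some $k<r$ satisfies*
$$\mathbb E\,\mathrm{KL}(P_T^\ell\,\|\,\mu_T^{\otimes\ell})\le\frac{\ell^2\log N}{2r}.$$

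*Proof.* Let $h_k\in[0,\log N]$ be the entropy of $\xi_{k+1}$ given $\xi_1,\dots,\xi_k$. By the chain rule, the left side equals $\sum_{i=0}^{\ell-1}(h_k-h_{k+i})$. For each $i$,
$$\sum_{k=0}^{r-1}(h_k-h_{k+i})=\sum_{u=0}^{i-1}(h_u-h_{u+r})\le i\log N.$$
Sum over $i$ and average over $k$. ∎

**Lemma 3.** *Let $0\le\mu'\le1/m$ have total mass at most 1. For each $J\subseteq[K]$ of size $j$, let $\psi_J:\mathbb A^J\to[0,1]$. Then the function $\Gamma\prod_i\mu'(x_i)\prod_J\psi_J(x_J)$ belongs to $\mathcal F(j,m,\Gamma)$.*

*Proof.* The polytope $\{v\in[0,1]^{\mathbb A}:\sum_av_a\le m\}$ has $0/1$ vertices. Hence $m\mu'=\mathbb E\mathbf 1_A$ for a random set $A$ of size at most $m$. Take independent copies $A_1,\dots,A_K$. Put each $y\in\prod_{i\in J}A_i$ into $E_J$ independently with probability $\psi_J(y)$. For the resulting random cell $C$, the given function equals $\Gamma m^{-K}\mathbb E\mathbf 1_C$. ∎

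*Proof of Theorem 1(a).* Choose $k$ by Lemma 2 with $\ell=K$. Let $\mu_T'$ be $\mu_T$ set to zero on $B_T$. By Lemma 3 and convexity, $f=\mathbb E(\mu_T')^{\otimes K}$ lies in $\mathcal F(1,m,1)$. Since $\bar q=\mathbb EP_T^K$, the inequalities of Pinsker and Jensen give
$$\|\bar q-f\|_1\le\mathbb E\|P_T^K-\mu_T^{\otimes K}\|_1+K\,\mathbb Eb_T\le K\sqrt{\frac{\log N}r}+K\beta.\qquad∎$$

*Proof of Theorem 1(b).* Put $\Gamma=e^{2\zeta K\Delta}$ and $\ell=K\pi$, and choose $k$ by Lemma 2. By the minimax theorem,
$$\operatorname{dist}(\bar q,\mathcal F)=\max_{\|g\|_\infty\le1}\ \min_{f\in\mathcal F}\ \langle g,\bar q-f\rangle.$$
Fix such a $g$ and a value of $T$. Let $g_T$ be $g$ set to zero on the tuples that have a coordinate in $B_T$. Write $L_T=\mathrm{KL}(P_T^\ell\|\mu_T^{\otimes\ell})$.

Index $\ell$ coordinates by $[K]\times\mathbb F_\pi$. Choose $\Delta$ distinct polynomials over $\mathbb F_\pi$ with degree at most $j$ and zero constant term, and take all their constant shifts. Their graphs over $[K]$ form $M=\pi\Delta$ ordered $K$-tuples of coordinates $I_1,\dots,I_M$. Any two share at most $j$ coordinates, and each coordinate lies in exactly $\Delta$ of them.

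For $0\le u\le M$, define a probability law on $\mathbb A^\ell$ by
$$Q_u(y)=\frac1{Z_u}\,\mu_T^{\otimes\ell}(y)\exp\Big(\zeta\sum_{v\le u}g_T(y_{I_v})\Big).$$
Here $Z_0=1$. Exchangeability and the inequality $\mathrm{KL}(P_T^\ell\|Q_M)\ge0$ give
$$\log Z_M\ge\zeta M\langle g_T,P_T^K\rangle-L_T.$$
Hoeffding's lemma gives
$$\log(Z_u/Z_{u-1})\le\zeta\,\mathbb E_{Q_{u-1}}g_T(y_{I_u})+\zeta^2/2.$$
Summing over $u$, we find a $u$ for which
$$\mathbb E_{Q_{u-1}}g_T(y_{I_u})\ge\langle g_T,P_T^K\rangle-\frac\zeta2-\frac{L_T}{\zeta M}.\tag{4}$$

Fix values of the coordinates outside $I_u$ at which the conditional expectation is at least the left side of (4). Let $\nu$ be the resulting conditional law of $y_{I_u}$. It is proportional to $\mu_T^{\otimes K}$ times one factor for each $v<u$ with $I_v\cap I_u\ne\emptyset$. There are at most $K\Delta$ such factors. Each lies in $[e^{-\zeta},e^{\zeta}]$ and depends on at most $j$ coordinates.

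The normalizing constant of $\nu$ is therefore at least $e^{-\zeta K\Delta}$. Divide each factor by $e^\zeta$, group the factors by $j$-sets of coordinates, and absorb a constant at most 1 into one group. This gives
$$\nu(x)=\Gamma\prod_i\mu_T(x_i)\prod_{|J|=j}\psi_J(x_J),\qquad0\le\psi_J\le1.$$

Let $f_T$ be $\nu$ set to zero on the tuples with a heavy coordinate. Lemma 3 shows that $f_T\in\mathcal F(j,m,\Gamma)$. By (4),
$$\langle g,f_T\rangle=\langle g_T,\nu\rangle\ge\langle g,P_T^K\rangle-Kb_T-\frac\zeta2-\frac{L_T}{\zeta\pi\Delta}.$$
Take $f=\mathbb Ef_T$ and apply Lemmas 1 and 2. ∎

## Appendix B. Proofs of Theorem 2 and Proposition 1

**The error of $\hat\lambda$.** We have $|g_t(C)|\le\rho$ and $\sum_Cv_t(C)|g_t(C)|\le1+\Gamma\le2\Gamma$. Hence $\sum_Cv_t(C)g_t(C)^2\le2\Gamma\rho$. Condition (3) ensures $\alpha\rho\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, every cell $C$ satisfies
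$$\alpha\sum_tg_t(C)-\log|\mathcal C|\le\sum_t\log\langle v_t,e^{\alpha g_t}\rangle\le\alpha\sum_t\langle v_t,g_t\rangle+2\alpha^2\Gamma\rho n.$$
Choose $f^\circ\in\mathcal F$ with $\|f^\circ-q\|_1\le\eta$, and let $v^\circ$ be its weights. Averaging over $C\sim v^\circ$ gives
$$\frac1n\sum_t\langle v^\circ-v_t,g_t\rangle\le2\sqrt{\frac{2\Gamma\rho\log|\mathcal C|}n}\le\eta.$$
The probe $x^t$ is independent of $f_t$. Taking expectations, and writing $f=\tau\hat\lambda$, we obtain
$$\mathbb E\sum_x\frac{(f^\circ-f)(q-f)}{f+\tau}\le\eta.\tag{5}$$

At each $x$, let $z$ be the point nearest to $f$ in the interval with endpoints $q$ and $f^\circ$. We claim that
$$\frac{(f-z)^2}{f+\tau}\le\frac{(f^\circ-f)(q-f)}{f+\tau}+|f^\circ-q|.$$
If $f$ lies outside the interval, the product in the numerator is at least $(f-z)^2$. If the interval is $[a,b]$ and contains $f$, then $z=f$ and $(f-a)(b-f)/(f+\tau)\le b-a$. This proves the claim. With (5), it gives $\mathbb E\sum_x(f-z)^2/(f+\tau)\le2\eta$.

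At each $x$, either $|f-q|\le2|f-z|$ or $|f-q|\le2|z-q|\le2|f^\circ-q|$. Consequently
$$\frac{(f-q)^2}{\tau+f+q}\le\frac{4(f-z)^2}{f+\tau}+2|f^\circ-q|.$$
The left side sums to $\mathcal E(\hat\lambda)$, so $\mathbb E\,\mathcal E(\hat\lambda)\le10\eta$.

**The population quantities.** Define
$$G_i=\frac{F_i}{N\binom{d_+}K}\quad(i\ge1),\qquad G_0=\sum_{i\ge1}G_i.$$
Then $H_i=G_i/G_0$, $G_0\ge\kappa/\omega$ and $G_i\le1/i$. Replacing one record affects at most $2\binom{d_+}K$ of the $K$-apps. It changes each $G_i$, including $G_0$, by at most $2/N$, and it changes $U$ by at most $2\omega/N$. The Efron–Stein inequality gives
$$\operatorname{Var}G_i\le2/N,\qquad\operatorname{Var}U\le2\omega^2/N.\tag{6}$$

Let $\chi_i(z)=\mathbf 1\{z=i-1\}/i$ and $\chi_0(z)=1/(1+z)$. Then
$$\mathbb EG_i=\sum_xq(x)\,\mathbb E\chi_i\big(\mathrm{Bin}(N-1,p(x))\big),\qquad\phi_i(a)=\mathbb E\chi_i(\mathrm{Poi}(a)).$$
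The laws $\mathrm{Bin}(N-1,p)$ and $\mathrm{Poi}(Np)$ are within $Np^2+p$ in total variation. Under either law, $\mathbb E\chi_i\le1/(Np)$. Use the first fact for $p\le N^{-2/3}$ and the second otherwise. This yields
$$\Big|\mathbb EG_i-\sum_xq(x)\phi_i(\lambda(x))\Big|\le2N^{-1/3}.\tag{7}$$
In the same way, $\mathbb EU$ is within $2N^{-1/3}$ of $\sum_xq'(x)\phi_1(\lambda(x))$. Here $q'\le\omega q$ is the law of $K$ random distinct apps of a random record.

**The predictions.** For $Z\sim\mathrm{Poi}(a)$,
$$|\phi_i'(a)|=\big|\mathbb E[\chi_i(Z+1)-\chi_i(Z)]\big|\le\mathbb E\frac1{1+Z}\le\frac2{1+a}.$$
It follows that
$$|\phi_i(a)-\phi_i(b)|\le\frac{6|a-b|}{1+a+b}.\tag{8}$$
Indeed, suppose $a\le b$. If $b-a\le1+a$, then $1+a+b\le3(1+a)$ and the derivative bound applies. Otherwise the right side exceeds 1. By (8), Cauchy–Schwarz and $q=\tau\lambda$,
$$\sum_xq(x)\,|\phi_i(\hat\lambda(x))-\phi_i(\lambda(x))|\le6\sqrt{\mathcal E(\hat\lambda)}.$$

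Given $\hat\lambda$, each of $\hat U$ and $\hat G_i$ has variance at most $1/n'\le\eta$. Together with (6) and (7), this shows that each has mean absolute error $O(\omega\eta^{1/3})$.

Put $\varepsilon'=\varepsilon/(2\omega)$. For $i>1/\varepsilon'$, both $G_i$ and $\hat G_i$ lie in $[0,\varepsilon']$. By Markov's inequality and a union bound, the remaining $O(1/\varepsilon')$ errors are all at most $\varepsilon'$, except with probability $O(\omega^3\eta^{1/3}/\varepsilon^2)$. This is at most $\varepsilon$ when $c_0$ is small. On the good event, since $\hat H_i\le1$,
$$|\hat H_i-H_i|\le\frac{|\hat G_i-G_i|+\hat H_i|\hat G_0-G_0|}{G_0}\le\frac\varepsilon\kappa.$$
This proves Theorem 2. ∎

*Proof of Proposition 1.* Here $\kappa=G_0$, and $\sum_xq\,\phi_0(\lambda)=\tau\sum_x(1-e^{-\lambda})$. Direct subtraction gives
$$\mathbb E\hat\kappa^+-\tau\sum_x(1-e^{-\lambda(x)})=\tau\sum_x\int_{\hat\lambda(x)}^{\lambda(x)}\big(e^{-\hat\lambda(x)}-e^{-y}\big)\,dy.$$
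Each integral is nonnegative and at most $|\hat\lambda-\lambda|\,|e^{-\hat\lambda}-e^{-\lambda}|$. By (8), the right side lies in $[0,6\mathcal E(\hat\lambda)]$. Now apply (7). The variance bounds follow from (6) and from $\operatorname{Var}\hat G_1\le1/n'$. ∎

## Appendix C. Proof of Theorem 3

Take $\eta$ as in Theorem 2 and $n'=\lceil1/\eta\rceil$.

**Part (a).** For large $c_1$ we have $N\ge d\ge1/\eta\ge\omega$. Choose
$$c=1+\frac1{4K},\quad r=\Big\lceil\frac{4K^2\log N}{\eta^2}\Big\rceil,\quad s=\Big\lceil\frac{(r+3)\log N}{\log c}\Big\rceil,\quad m=\Big\lfloor\Big(1-\frac1K\Big)\frac d\theta\Big\rfloor.$$
Then $s=O(K^3\eta^{-2}\log^2N)$. For large $c_1$, the hypothesis on $d$ gives $r\le d/(4K)$ and $2K^2(s+1)/d\le\eta/2$. Since $c\theta m\le(1-\frac3{4K})d$, we have $d-r-c\theta m\ge d/(2K)$, and hence $K\beta\le\eta/2$. Theorem 1(a) gives distance at most $\eta$, with $j=\Gamma=1$.

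Also $m\ge(1-1/K)^2d/\theta$, so $m^K\ge(d/\theta)^K/16$. By (1) and (2),
$$\rho\le17\omega N\theta^K,\qquad\log|\mathcal C|=O(Kd\theta^{-1}\log N).$$
Substituting these bounds into (3) proves the claim.

**Part (b).** Now $\omega=O(1)$, so $\eta$ is bounded away from zero, and $d\to\infty$. Fix $0<\delta<\gamma$ and choose
$$c=N^\delta,\quad r=\Big\lfloor\frac{\eta\delta d}{16K}\Big\rfloor,\quad s=\Big\lceil\frac{r+3}\delta\Big\rceil,\quad m=\Big\lfloor\frac d{4c\theta}\Big\rfloor,\quad\zeta=\frac\eta2,\quad\Delta=\Big\lfloor\frac{\delta\log N}{\eta K}\Big\rfloor.$$
By Bertrand's postulate there is a prime $\pi\in[y,2y]$, where $y=\eta\delta r/(8K^3)$. Thus $\pi=\Theta(d)$. For large $N$ we have $\pi\ge K$ and $r+K\pi\le d$. The hypothesis $d^j\gg\log N$ gives $\Delta\le\pi^j$.

Since $d-r-c\theta m\ge d/2$, the three terms in Theorem 1(b) are at most
$$\frac\eta8+o(1),\qquad\frac\eta4,\qquad(1+o(1))\frac{K^3\pi}{\delta r}\le\frac\eta4+o(1).$$
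Their sum is at most $\eta$, and $\Gamma=e^{2\zeta K\Delta}\le N^\delta$. By (1) and (2),
$$\rho=O\big(N^{1+(K+1)\delta}\theta^K\big),\qquad\log|\mathcal C|\le\theta^{-j}N^{o(1)}.$$
Hence $N^{1-(K-j)\gamma+(K+2)\delta+o(1)}$ users satisfy (3). Since $\delta$ is arbitrary, the claim follows. ∎

## Appendix D. Proof of Theorem 4

**Lemma 4 (Two weight laws).** *For all positive integers $L$ and $k_0$, there are $\bar w\ge1$ and laws $\nu_0,\nu_1$ on $[0,\bar w]$ with mean 1 and equal moments up to order $L$, such that the following holds. If $W$ is a product of $k_0$ independent weights and $\bar G_i=\mathbb E[W\phi_i(W/100)]$, then*

- *under $\nu_0$, $\ 1\ge\bar G_0\ge\bar G_1>0.98$;*
- *under $\nu_1$, $\ \bar G_0>0.19$ and $\bar G_1<0.007$.*

*Proof.* Let $b=500^{1/k_0}$. For large $z>b$, let $\ell_1,\dots,\ell_{L+1}$ be the Lagrange polynomials for the nodes $z,2z,\dots,(L+1)z$. Put $c_u=\ell_u(1)-\ell_u(b)$. Every polynomial $Q$ of degree at most $L$ satisfies
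$$Q(1)-Q(b)=\sum_uc_uQ(uz),$$
and $c_u\to0$ as $z\to\infty$. The measures
$$\delta_1+\sum_uc_u^-\delta_{uz}\qquad\text{and}\qquad\delta_b+\sum_uc_u^+\delta_{uz}$$
therefore have equal mass and equal moments up to order $L$. Normalize them to probability laws $\sigma_0,\sigma_1$. Choose $z$ so that their atoms at $1$ and $b$, respectively, have mass at least $0.99^{1/k_0}$.

Let $\nu_h(dw)=\sigma_h(dw)/w$ on $[1,\infty)$, and place the remaining mass at zero. These laws have mean 1 and the required equal moments. Moreover $\bar G_i=\mathbb E\phi_i(W^*/100)$, where $W^*$ is a product of $k_0$ independent draws from $\sigma_h$.

Under $\sigma_0$, we have $W^*=1$ with probability at least $0.99$. Under $\sigma_1$, we always have $W^*\ge500$, with equality with probability at least $0.99$. The claims follow from $0.99e^{-0.01}>0.98$, $e^{-5}<0.007$ and $0.99(1-e^{-5})/5>0.19$. ∎

**Construction.** Fix $\delta>0$ with $K\delta<\delta_0$ and $\gamma+\delta<1/K$. Apply Lemma 4 with $L=\lceil(K+1)/\delta\rceil$ and $k_0=\binom Kj$. Put
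$$m=\lceil N^{\gamma+\delta}\rceil,\qquad R=\lceil100N/m^K\rceil.$$
Then $R\to\infty$. The catalog is $[R]\times[d]\times[m]$, which has at most $N$ elements for large $N$. We call the first two coordinates of an app its *community* and its *slot*.

A *pattern* is a set of apps from one specified community, in distinct slots. It is *full* if it has $d$ apps. Give each pattern $e$ of size $j$ an independent weight $w_e$. Under hypothesis $h\in\{0,1\}$, all weights have law $\nu_h$. For a pattern $T$, define
$$W(T)=\prod_{e\subseteq T}w_e,\qquad Y(T)=\operatorname*{avg}_{\text{full }X\supseteq T}\ \prod_{e\subseteq X,\ e\not\subseteq T}w_e.$$
Let $Z$ be the average of $W(X)$ over all full patterns. If $Z>0$, the population gives the full pattern $X$ probability $W(X)/(ZRm^d)$. Then
$$p(T)=\frac{W(T)Y(T)}{ZRm^{|T|}}\tag{9}$$
for nonempty patterns, and $p(T)=0$ for sets that are not patterns.

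**Lemma 5.** *Suppose that each weight has law $\nu_0$ or $\nu_1$, not necessarily the same one. For every fixed positive integer $k$, uniformly in $T$, we have $\mathbb EY(T)=1$ and $\mathbb EY(T)^k\le1+o(1)$.*

*Proof.* The first claim follows from independence. For the second, take independent uniform full patterns $X_1,\dots,X_k\supseteq T$. For $e\not\subseteq T$, let $n_e$ count those that contain $e$. Since $\mathbb Ew^i\le\bar w^{\,i-1}$ for $i\ge1$,
$$\mathbb EY(T)^k\le\mathbb E\,\bar w^{\sum_e(n_e-1)^+}.$$
Reveal the apps outside $T$ one at a time, record by record. Each repeats an earlier app with conditional probability at most $k/m$. Every repeated occurrence of an $e\not\subseteq T$ contains such a repeated app. Within one record, an app lies in at most $d^{j-1}$ sets $e$. Therefore
$$\mathbb EY(T)^k\le\Big(1+\frac km\,\bar w^{\,d^{j-1}}\Big)^{kd}=1+o(1),$$
because both $d$ and $\bar w^{\,d^{j-1}}$ are $N^{o(1)}$. ∎

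Applying Lemma 5 with $k=2$ to the empty pattern of each community shows that $Z\to1$ in probability.

**The population is spread.** For large $N$, every pattern satisfies
$$W(T)\le\bar w^{\,|T|d^{j-1}}\le N^{\delta|T|/2}.$$
Lemma 5 with $k=\lceil4/\delta\rceil$ gives $\Pr[Y(T)>N^{\delta|T|/2}]\le2N^{-2|T|}$. There are at most $N^t$ patterns of size $t\ge1$. With probability $1-o(1)$, none of these events occurs and $ZR\ge1$. In that case (9) gives $p(T)\le(N^\delta/m)^{|T|}\le\theta^{|T|}$.

**The unicities differ.** All records have length $d$, so $U=G_1$ and $\kappa=G_0$. Put $V(S)=W(S)Y(S)/Z$ and $\lambda_0=N/(Rm^K)$, so that $\lambda_0\to1/100$. By (6), (7) and (9), for $i=0,1$,
$$G_i=\operatorname*{avg}_SV(S)\,\phi_i(\lambda_0V(S))+o(1)$$
in probability, where $S$ ranges over the patterns of size $K$.

The function $y\mapsto y\phi_i(\lambda_0y)$ is 1-Lipschitz. Also $W(S)\le\bar w^{k_0}$, $Z\to1$, and $\mathbb E|Y(S)-1|\to0$ uniformly in $S$. We may therefore replace $V(S)$ by $W(S)$. The result is an average of $R$ independent, identically distributed, bounded terms, one for each community. Hence $G_i\to\bar G_i$ in probability.

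With probability $1-o(1)$, both $U$ and $H_1=G_1/G_0$ thus exceed $0.98$ under hypothesis 0 and are below $0.04$ under hypothesis 1. In both cases $\kappa>0.19$.

**The samples are indistinguishable.** Let $n=\lfloor Rm^jN^{-\delta}\rfloor$. This tends to infinity, and for large $N$ it exceeds the sample size allowed in the theorem.

Given the weights, observe each full pattern $X$ an independent Poisson number of times, with mean $2nW(X)/(Rm^d)$. With probability $1-o(1)$ this produces at least $n$ records. Given their number, and listed in random order, they are independent draws from the population. It suffices to compare these Poisson observations under the two hypotheses.

Change the laws of the weights from $\nu_0$ to $\nu_1$ one at a time. At the step for $e$, condition on all the other weights. The counts of the records that do not contain $e$ do not depend on $w_e$. The total count of the records that contain $e$ is Poisson with mean $a_ew_e$, where
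$$a_e=\frac{2nY(e)}{Rm^j}$$
does not involve $w_e$. Given this total, the identities of these records do not depend on $w_e$ either.

Expand the exponential in the Poisson probabilities and cancel the equal moments. The total variation distance at this step is then at most
$$\min\Big\{1,\ \sum_{k+l>L}\frac{(a_e\bar w)^{k+l}}{k!\,l!}\Big\}=\min\Big\{1,\ \sum_{i>L}\frac{(2a_e\bar w)^i}{i!}\Big\}\le(2a_e\bar w)^L.$$
By Lemma 5, its expectation is at most $2(4\bar wN^{-\delta})^L=O(N^{-K-1})$. There are at most $N^K$ steps, so the total distance tends to zero.

Finally, compare an estimate of $U$ or $H_1$ with the threshold $0.51$. This is a test between the two hypotheses, so it fails with probability at least $1/2-o(1)$ under one of them. Outside an event of probability $o(1)$, a failure means that the population is spread, that $\kappa>0.19$, and that the error exceeds $0.45$. Averaging over the weights gives the required population. ∎

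## Appendix E. Proof of Theorem 5

**Part (a).** The first case follows from Theorems 3(b) and 4. In the second case, Theorem 4 with $j=K$ gives the lower bound. For the upper bound, compute $U$ and the $G_i$ on a sample of $N$ users. By (6) and the last step of the proof of Theorem 2, the resulting predictor is $\varepsilon$-accurate for large $N$.

**Part (b).** Theorem 3(a) applies with $\omega=1$ and gives the upper bound. Both $m$ and $K$ are polylogarithmic in $N$. By (1), the number of cells and the number of operations are therefore quasi-polynomial.

For the lower bound, put
$$M=\lceil d/\theta\rceil,\qquad p_0=\frac{(d)_K}{(M)_K}=(1+o(1))\theta^K,\qquad R=\lceil100Np_0\rceil.$$
Take $R$ disjoint communities of $M$ apps each. For large $N$ this uses at most $N$ apps.

Fix $0<\delta<1$ and apply Lemma 4 with $k_0=1$ and $L>1/\delta$. Give community $u$ an independent weight $w_u\sim\nu_h$, and let $Z$ be the average weight. A user chooses community $u$ with probability $w_u/(RZ)$, and then takes a uniform $d$-subset of it. This population is $\theta$-spread, since $(d)_t/(M)_t\le\theta^t$ for $t\le d$.

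A $K$-apps of community $u$ has expected support $(1+o(1))w_u/(100Z)$. By (6), (7) and the law of large numbers, $G_i\to\bar G_i$ in probability for $i=0,1$.

In the Poisson experiment of Appendix D, community $u$ contributes $\mathrm{Poi}(2nw_u/R)$ records, whose identities do not depend on $w_u$. The same expansion bounds the total variation distance by $R(4n\bar w/R)^L$, which tends to zero for $n=\lfloor R^{1-\delta}\rfloor$. The threshold test then shows that this sample size is insufficient. Since $\delta$ is arbitrary,
$$n^*\ge R^{1-o(1)}=N^{1-a\log(1/\theta)-o(1)}.\qquad∎$$
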